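# MAP Denoisers in Diffusion-within-Gibbs Sampling: A Logarithmic Call Threshold for Priors with Stable Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-within-Gibbs (DiG) sampling separates a noisy mixture by drawing each component from a denoising posterior. For analytic priors, Zhang, Guo and Eldar suggest driving the reverse diffusion with the MAP denoiser instead of the MMSE denoiser. We study how far this route can be improved in mean-square accuracy. For a log-concave prior in dimension $d$ and noise level $\sigma$, one MAP call has squared error at most $\sigma^2d$. We show that the MAP-driven diffusion can leave almost all of this error, even when simulated exactly.

We then consider arbitrary adaptive algorithms whose exact MAP calls, at any noise levels, also return values, gradients and Jacobian–vector products. The priors are log-concave, with curvature at most $\kappa/\sigma^2$ and a posterior Hessian that varies by a factor of at most $\Gamma$. For every $\delta\in(0,1)$ and $\Gamma\ge\Gamma(\delta)$, a budget of $c(\delta)\min\{\sqrt d,\log\kappa\}$ calls leaves worst-case error at least $(1-\delta)\sigma^2d$. Conversely, $O_{\Gamma,\delta}(\log\kappa)$ calls reduce the error to $\delta\sigma^2d$. The threshold is therefore $\Theta(\log\kappa)$ when $d\ge\log^2\kappa$. The lower bound has a counterpart for data drawn from the model, at a signal-to-noise ratio depending only on $\delta$.

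## I. Introduction

Many sensing systems record several signals at once, so that the data take the form

$$y=\sum_{k=1}^K H_ks_k+v,\qquad v\sim\mathcal N(0,\sigma^2I),\tag{1}$$

with independent components $s_k$. The DiG sampler [1] updates one component at a time. When $H_k=I$, the update is a draw from a denoising posterior, produced by a reverse diffusion whose drift contains the MMSE denoiser of $s_k$.

Clean training data are often unavailable for some components. For these, [1, Sec. III-B] proposes using the MAP denoiser of an analytic prior, and notes that this introduces an error. The supporting experiment uses a quadratic prior, for which the two denoisers coincide. Two questions remain for other priors:

1) how large the error of the substitution can be, and
2) how many MAP calls any method needs to remove it.

### A. Related Work

Posterior means and modes can behave very differently [2], [3]. For log-concave priors their distance is at most $\sigma\sqrt d$ [4]. Zhang, Wang and Liu [5] also replace the diffusion score by a proximal one, and relate the discrepancy to the curvature of the potential. Pesme et al. [6] study the opposite reduction. They compute the MAP denoiser from MMSE calls, assuming log-concavity and a bounded third derivative.

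Lower bounds for log-concave sampling have mostly concerned total variation and first-order oracles. The complexity is $\Theta(\log\log\kappa)$ in one dimension [7], and $\Omega(\min\{d,\sqrt\kappa\})$ queries are needed in general [8], with sharper bounds in [9]. The hard instances behind the latter bounds are Gaussian, so one MAP call returns their posterior mean. We know of no published lower bound for posterior means under exact proximal calls.

Several of our tools are borrowed. Hiding one part of a convex function behind another is standard in optimization lower bounds [10], [11]. The Krylov representation of adaptive algorithms comes from [8] and, in the deferred-rotation form that we adapt, from [12] (see also [9, Lemma 4.3]). Generating Gaussian vectors from logarithmically many resolvents is classical [13], [14].

### B. Main Results

1) The MAP-driven diffusion stays within an explicit distance of the posterior mode (Theorem 1). Its squared Wasserstein error is at least $(1-o(1))\sigma^2d$ for the monotonicity prior at zero residual (Corollary 2). It can be $(1-\delta)\sigma^2d$ for smooth priors with $\kappa$ and $\Gamma$ independent of $d$ (Corollary 8).

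2) For log-concave priors with stable Hessians (Assumption 2) and $\Gamma\ge\Gamma(\delta)$, no algorithm with $c(\delta)\min\{\sqrt d,\log\kappa\}$ calls improves on the one-call guarantee by more than a factor $1-\delta$. With that budget, an estimator can also have relative squared error $1-\delta$ where the Bayes estimator has $\delta$ (Theorem 3).

3) On the same class, $O_{\Gamma,\delta}(\log\kappa)$ calls, which use gradients and Jacobian–vector products, achieve error $\delta\sigma^2d$ (Theorem 9).

Section II formulates the problem. Section III treats the MAP-driven diffusion, Section IV the lower bound, and Section V the matching algorithm. Section VI concludes, and the appendices prove the lemmas.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $W_2$ is the quadratic Wasserstein distance. Logarithms are natural unless a base is shown.

## II. Preliminaries

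### A. The Gibbs Update and the MAP Denoiser

Consider a component with $H_k=I$ and prior proportional to $e^{-f}$, where $f$ is convex on $\mathbb R^d$. As in [1], the prior may be improper. Given the residual $z$, the Gibbs update draws from

$$\pi_z(s)\propto\exp\big(-f(s)-|s-z|^2/(2\sigma^2)\big).$$

The MMSE denoiser is the mean of $\pi_z$. The MAP denoiser at noise variance $t>0$ is

$$D_t(z)=\arg\min_s\big\{f(s)+|s-z|^2/(2t)\big\},$$

and we set $D_0(z)=z$. Each $D_t$ is nonexpansive. The mode of $\pi_z$ is $s_\star=D_{\sigma^2}(z)$.

We use two standard facts (see [4], [15]). If a density on $\mathbb R^p$ is proportional to $e^{-F}$ with $F$ convex, then

$$\mathbb E F\le\inf F+p.\tag{2}$$

Moreover,

$$\mathbb E_{\pi_z}|s-s_\star|^2\le\sigma^2d.\tag{3}$$

### B. Problem Formulation and Assumptions

**Assumption 1 (Access to the prior).** A *call* specifies $t\ge0$ and $z,u\in\mathbb R^d$. It returns, in exact arithmetic,

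$$\hat s=D_t(z),\qquad f(\hat s),\qquad\nabla f(\hat s),\qquad(I+t\nabla^2f(\hat s))^{-1}u.$$

The last item is the Jacobian of $D_t$ at $z$ applied to $u$. Algorithms may be randomized and adaptive, and computation is free.

**Assumption 2 (Stable Hessians).** For $\kappa\ge2$ and $\Gamma\ge1$, the class $\mathcal F(\kappa,\Gamma)$ consists of the convex $C^2$ functions such that, for all $s,s'$,

$$\sigma^2\nabla^2f(s)\preceq\kappa I,\qquad I+\sigma^2\nabla^2f(s)\preceq\Gamma\big(I+\sigma^2\nabla^2f(s')\big).$$

For example, every analysis prior $f(s)=\sum_i\phi_i((Ls)_i)$ with $C^2$ potentials satisfying $1\le\phi_i''\le\Gamma$ belongs to this class once $\kappa\ge\sigma^2\Gamma\|L\|_{\rm op}^2$.

**Problem 1.** Given $z$, use $T$ calls to produce an output $X$ that approximates either a draw from $\pi_z$ or its mean. The respective losses are

$$\frac{W_2^2(\mathrm{law}(X),\pi_z)}{\sigma^2d}\qquad\text{and}\qquad\frac{\mathbb E|X-\mathbb E_{\pi_z}s|^2}{\sigma^2d}.$$

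By (3), the single call $X=s_\star$ makes both losses at most $1$. Rescaling $s$ changes $\sigma$ without changing $\kappa$, $\Gamma$ or the losses, so we may choose $\sigma$ freely in the proofs.

## III. The MAP-Driven Reverse Diffusion

After a time change that removes the noise schedule, the update proposed in [1] is

$$dX_t=\frac{D_t(X_t)-X_t}{t}\,d\tau+dW_\tau,\qquad t=\sigma^2-\tau,\qquad X_{\sigma^2}=z,\tag{4}$$

where $W$ is a Brownian motion. Its output is $X_0$.

**Theorem 1.** *Let $f$ be proper, closed and convex. Put $p=(z-s_\star)/\sigma^2$, and let $N_t\sim\mathcal N(0,t(1-t/\sigma^2)I)$. Then $X_0=\lim_{t\to0}X_t$ exists in $L^2$, and*

$$\|X_0-s_\star\|\le\int_0^{\sigma^2}\big\|D_t(s_\star+tp+N_t)-s_\star\big\|\,\frac{dt}{t}.\tag{5}$$

*Proof.* Since $p\in\partial f(s_\star)$, we have $D_t(s_\star+tp)=s_\star$ for all $t$. Realize $N_t$ as the solution of $dN_t=-(N_t/t)\,d\tau+dW_\tau$ with $N_{\sigma^2}=0$. Put $Y_t=s_\star+tp+N_t$ and $e_t=X_t-Y_t$. Then $e_{\sigma^2}=0$ and

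$$\frac{de_t}{d\tau}=\frac{D_t(Y_t+e_t)-s_\star-e_t}{t}.$$

Nonexpansiveness gives, for almost every $\tau$,

$$\frac{d|e_t|}{d\tau}\le\frac{|D_t(Y_t+e_t)-s_\star|-|e_t|}{t}\le\frac{|D_t(Y_t)-s_\star|}{t}.$$

Integrating and applying Minkowski's inequality bounds $\|e_t\|$ by the right side of (5).

It remains to show convergence. As $|D_t(Y_t)-s_\star|\le|N_t|$, we have $\|X_t-s_\star\|\le t|p|+3\sigma\sqrt d$. Restarting this estimate at any $t_1>0$ gives

$$\limsup_{t\to0}\|X_t-D_{t_1}(X_{t_1})\|\le3\sqrt{t_1d}.$$

Hence $X_t$ is Cauchy in $L^2$, and (5) follows. ∎

The spread of the output is thus limited by the sensitivity of the MAP denoiser. The posterior also depends on volume, which the bound (5) does not involve.

**Corollary 2.** *Let the prior be flat on the cone of nondecreasing vectors in $\mathbb R^d$, and let $z=0$. Then*

$$W_2(\mathrm{law}(X_0),\pi_0)\ge\sigma\Big(\sqrt d-\tfrac\pi2\sqrt{1+\log d}\Big).$$

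*Proof.* Here $D_t$ is the projection onto the cone, and $s_\star=p=0$. The projection of a standard Gaussian vector has mean squared norm $\sum_{i\le d}1/i\le1+\log d$ [16]. Since $\int_0^1\sqrt{(1-t)/t}\,dt=\pi/2$, (5) gives $\|X_0\|\le\frac\pi2\sigma\sqrt{1+\log d}$. A draw from $\pi_0$ is a sorted $\mathcal N(0,\sigma^2I)$ vector, whose mean squared norm is $\sigma^2d$. ∎

## IV. A Lower Bound for All Algorithms

As in [1], the relative squared error of an estimate is $\mathrm{RSE}=\mathbb E|\hat s-s|^2/\mathbb E|s|^2$.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $\Gamma<\infty$ and $c>0$ such that the following hold whenever*

$$1\le T\le c\min\{\sqrt d,\log\kappa\}.$$

*(a) For every $T$-call algorithm and either loss in Problem 1, some $f\in\mathcal F(\kappa,\Gamma)$ makes the loss at $z=0$ at least $1-\delta$.*

*(b) Let $y=s+s'+v$, where $s$, $s'$ and $v$ are independent, $s'$ has any fixed known law, and $v\sim\mathcal N(0,\sigma^2I)$. For every estimator of $s$ that sees $y$ and makes $T$ calls, there is a proper prior $e^{-f}$ for $s$, with $f\in\mathcal F(\kappa,\Gamma)$ and $\mathbb E|s|^2\ge c\sigma^2d$, such that the estimator has $\mathrm{RSE}\ge1-\delta$ and the posterior mean has $\mathrm{RSE}\le\delta$.*

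Part (b) covers DiG with any solver, initialization and warm-up, provided it makes at most $T$ MAP calls in total.

The hard prior has $q$ thin blocks at geometrically spaced scales. Their volume pushes the remaining coordinates in a hidden direction. That direction affects $f$ only where a constant fraction of the blocks are simultaneously near their natural sizes. We show that $T$ calls can bring only $O(T)$ blocks to those sizes at once.

### A. Construction of the Priors

Fix $0<\varepsilon\le1/100$ and an integer $1\le q\le\varepsilon d/4$. Set

$$\mu=\lfloor(1-\varepsilon)d/q\rfloor-1,\qquad n=q\mu,\qquad k=d-q(\mu+1).$$

Then

$$k\ge\varepsilon d,\qquad k+q\le2\varepsilon n,\qquad n\ge(1-2\varepsilon)d.\tag{6}$$

Write $s=(x,w)$, with $x\in\mathbb R^k$, $w=(w_1,\dots,w_q)$ and $w_j\in\mathbb R^{\mu+1}$. Define

$$R=2^{21}\varepsilon^{-8},\qquad a_j^2=\varepsilon R^{-j},\qquad\xi=\frac{x}{\sqrt n},\qquad\rho_j=\frac{|w_j|}{a_j\sqrt\mu},$$

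and put $A_1=\frac1q\sum_j\rho_j$ and $A_2=\frac1q\sum_j\rho_j^2$.

*1) Hidden directions:* Choose a set $\mathcal B$ of $\lfloor e^{\varepsilon^2k/4}\rfloor$ unit vectors in $\mathbb R^k$ whose pairwise inner products are at most $\varepsilon$ in absolute value. Normalized random sign vectors give such a set, by Hoeffding's inequality and a union bound. We identify $b\in\mathcal B$ with $(b,0)\in\mathbb R^d$. For every unit vector $e\in\mathbb R^d$,

$$\#\{b\in\mathcal B:|\langle e,b\rangle|>2\sqrt\varepsilon\}\le1/\varepsilon.\tag{7}$$

Indeed, if there are $r\ge1$ such vectors, summing them with suitable signs gives $4\varepsilon r^2\le r+\varepsilon r^2$.

*2) Auxiliary functions:* Let $h_0(\xi)=\max_{b\in\mathcal B}(-\langle b,\xi\rangle)$. Take its Moreau envelope with parameter $\varepsilon$, add $\varepsilon/2$, and convolve with a smooth symmetric probability kernel of radius $\varepsilon/2$. The result $h$ is smooth, convex and 1-Lipschitz, with

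$$h_0\le h\le h_0+\varepsilon,\qquad\nabla^2h\preceq I/\varepsilon.$$

Also fix a smooth convex $\psi$ that vanishes on $(-\infty,0]$, has $\psi'=1$ on $[\varepsilon,\infty)$, and satisfies $\psi''\le2/\varepsilon$. Then $r_+-\varepsilon\le\psi(r)\le r_+$.

*3) Potentials:* Define

$$B=\frac\varepsilon2A_2+h(\xi),\qquad V_b=\frac1q\sum_j\sqrt{\rho_j^2+\varepsilon^2}-\langle b,\xi\rangle-2\varepsilon,$$

$$\Psi_0=n\Big(\frac\varepsilon2A_2+B\Big),\qquad\Psi_b=\Psi_0+n\,\psi(V_b-B).$$

The *background* $\Psi_0$ does not depend on $b$ and is quadratic in $w$:

$$\Psi_0=n\,h(x/\sqrt n)+\tfrac12w^\top Sw,\qquad S=\mathrm{diag}(\lambda_jI_{\mu+1}),\qquad\lambda_j=2R^j.\tag{8}$$

Let $\mathcal A=\{w:A_1\ge\varepsilon,\ A_2\le4/\varepsilon^2\}$, which is closed, and let $\Lambda=\mathrm{diag}(I_k,a_1^{-2}I,\dots,a_q^{-2}I)$.

**Lemma 4.** *For every $b\in\mathcal B$:*

*(i) $\Psi_b(x,w)=\Psi_0(x,w)$ whenever $w\notin\mathcal A$.*

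*(ii) If $w\in\mathcal A$, then at least $q\varepsilon^4/64$ indices satisfy $\varepsilon/2\le\rho_j\le16/\varepsilon^3$.*

*(iii) $\mathrm{diag}(0_k,RI,\dots,R^qI)\preceq\nabla^2\Psi_b\preceq(30/\varepsilon)\Lambda$.*

*Proof.* See Appendix A. ∎

Although $b$ is invisible outside $\mathcal A$, it determines where the probability mass lies.

**Lemma 5.** *Let $\theta\in\{0,1\}$, and let $s$ have density proportional to $\exp(-\Psi_b-|x|^2/2-\theta|w|^2/2)$. Then*

$$\mathbb E|s-\sqrt n\,b|^2\le17\varepsilon n,\qquad\mathbb EA_2\le17.$$

*Proof.* See Appendix B. ∎

### B. Points That Adaptive Calls Can Reach

We hide the blocks with a Haar-distributed orthogonal matrix $U$ acting on $w$. An *operation* applies $USU^\top$, or $U(I+tS)^{-1}U^\top$ for a chosen $t>0$, to a chosen vector.

**Lemma 6.** *Let a random vector $g_0$ and side information $\Xi$ be jointly independent of $U$. Suppose an algorithm receives $\Xi$ and $Ug_0$, and performs $m$ adaptive operations. On an extended probability space there are independent standard Gaussian vectors $g_1,\dots,g_m$, independent of $(g_0,\Xi)$, such that every input or output $w$ of an operation satisfies*

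$$U^\top w=Q(S)^{-1}\sum_{l=0}^mP_l(S)g_l.\tag{9}$$

*Here $P_l$ and $Q$ are real polynomials of degree at most $m$, which may depend on the whole run, and $Q>0$ on $[0,\infty)$.*

*Proof.* See Appendix C. ∎

The natural size of block $j$ is proportional to $\lambda_j^{-1/2}$. A rational function of low degree can follow this power at only a few scales.

**Lemma 7.** *Let $m\ge1$, let $P_l,Q$ be as in Lemma 6, and put*

$$r(\lambda)=\lambda\sum_lP_l(\lambda)^2\big/Q(\lambda)^2.$$

*If $\alpha>0$ and $1\le M<R/4$, then $r(\lambda_j)\in[\alpha,M\alpha]$ for at most $34m+1$ indices $j$.*

*Proof.* See Appendix D. ∎

### C. Proof of Theorem 3

Take $\varepsilon=(\delta/100)^2$, $\Gamma=31/\varepsilon^2$ and $q=\lceil4500T/\varepsilon^4\rceil$. For sufficiently small $c=c(\varepsilon)$, the hypothesis on $T$ gives $q\le\varepsilon d/4$ and

$$R^{q+1}\le\kappa,\qquad2T+1\le\frac\mu{16},\qquad2qe^{-\mu/32}\le\frac\varepsilon2,\qquad\log(\varepsilon|\mathcal B|)\ge\frac{\varepsilon^3d}5\ge\frac2\varepsilon.\tag{10}$$

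*1) The instances:* Draw $b$ uniformly from $\mathcal B$, independently of $U$.

- For (a), take $\sigma=1$ and $f(x,w)=\Psi_b(x,U^\top w)$.
- For (b), take $\sigma=5/\varepsilon^2$ and $f(x,w)=\Psi_b(x,U^\top w)+|x|^2/2$.

In (b) it suffices to prove the lower bound for $s'=0$, because an estimator can generate $s'$ itself.

Up to rotation, Lemma 4(iii) places $I+\nabla^2f$ in case (a), and $\nabla^2f$ in case (b), between $\varepsilon\Lambda$ and $(31/\varepsilon)\Lambda$. Also $\sigma^2\nabla^2f\preceq775\varepsilon^{-6}R^qI\preceq\kappa I$. Hence $f\in\mathcal F(\kappa,\Gamma)$.

Define the *background run* by replacing $\Psi_b$ with $\Psi_0$ in all calls, while keeping the algorithm's input and random seed.

*2) The two runs agree with probability at least $1-\varepsilon$:* By (8), a background call can be simulated with at most two operations. For $t>0$, apply the resolvent to the $w$-parts of the call's two vectors. For $t=0$, apply $USU^\top$ once. The value and gradient follow from these results, and the $x$-part involves only known functions.

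We may therefore use Lemma 6 with $m=2T$. In (a), let $g_0$ be an unused standard Gaussian vector. In (b), write the true signal as $(x^\circ,Uw^\circ)$, where $(b,x^\circ,w^\circ)$ is independent of $U$. The $w$-part of $y$ is then $\sigma Ug_0$, with

$$g_0=g+w^\circ/\sigma$$

and $g$ an independent standard Gaussian vector. The $x$-part of $y$ is the side information.

Let $G_j$ be the $(\mu+1)\times(2T+1)$ matrix formed by the $j$-th blocks of $g_0,\dots,g_{2T}$. We claim that, with probability at least $1-\varepsilon$,

$$\text{all singular values of all }G_j\text{ lie in }[\sqrt\mu/4,\ 4\sqrt\mu].\tag{11}$$

The singular values of a standard Gaussian $N\times p$ matrix with $p\le N$ lie within $\sqrt p+r$ of $\sqrt N$, except with probability $2e^{-r^2/2}$ [17]. Take $r=\sqrt\mu/4$. By (10), the Gaussian parts of all the $G_j$ have singular values in $[\sqrt\mu/2,2\sqrt\mu]$, except with probability $\varepsilon/2$.

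In (b) we must also control the perturbation $w^\circ/\sigma$. The radii $\rho_j$ of $w^\circ$ are exchangeable, so Lemma 5 gives

$$\mathbb E|w^\circ|^2\le17\mu\sum_ja_j^2\le\varepsilon\mu.$$

Thus $|w^\circ|/\sigma\le\sqrt\mu/4$, except with probability $16\varepsilon/\sigma^2\le\varepsilon/2$. This proves (11).

Assume (11), and let $\hat w$ be the $w$-part of any point $\hat s$ returned in the background run. By (9), the $j$-th block of $U^\top\hat w$ is $G_j$ applied to the vector $(P_l(\lambda_j)/Q(\lambda_j))_l$. Since $a_j^{-2}=\lambda_j/(2\varepsilon)$, its radius satisfies

$$\frac{r(\lambda_j)}{16}\le2\varepsilon\rho_j^2\le16\,r(\lambda_j).$$

Suppose $U^\top\hat w\in\mathcal A$. By Lemma 4(ii), more than $69T$ of the values $r(\lambda_j)$ then lie in one interval with endpoint ratio $M=2^{18}\varepsilon^{-8}<R/4$. Lemma 7 allows at most $68T+1$, a contradiction.

Every returned point therefore lies in the open set on which the true and background potentials coincide. By convexity it is also the true MAP answer, with the same value and derivatives. By induction, the two runs are identical on (11).

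*3) The background run cannot locate $b$:* Let $e$ be the unit vector in the direction of its output, chosen arbitrarily if the output is zero. In (a), $e$ is independent of $b$. In (b), it depends on $b$ only through $y$. Lemma 5 gives $\mathbb E|s|^2\le4n$, so the mutual information satisfies

$$I(b;e)\le I(b;y\mid U)\le\frac{\mathbb E|s|^2}{2\sigma^2}\le0.08\,\varepsilon^4d.$$

In both cases, (7), (10) and Fano's inequality for list decoding give

$$\Pr\big(|\langle e,b\rangle|>2\sqrt\varepsilon\big)\le\frac{I(b;e)+\log2}{\log(\varepsilon|\mathcal B|)}\le\varepsilon.$$

Every multiple of $e$ has squared distance at least $n(1-\langle e,b\rangle^2)$ from $\sqrt n\,b$. Hence the true output $X$ satisfies $|X-\sqrt n\,b|^2\ge(1-4\varepsilon)n$ with probability at least $1-2\varepsilon$. Averaging over all randomness, including $(b,U)$, we obtain

$$\|X-\sqrt n\,b\|\ge(1-4\varepsilon)\sqrt n.\tag{12}$$

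*4) Conclusion:* In (a), Lemma 5 with $\theta=1$ puts $\pi_0$ within $W_2$-distance $\sqrt{17\varepsilon n}$ of the point $\sqrt n\,b$. The same bound holds for its mean. By (12), (6) and the triangle inequality, the average of either loss is at least

$$(1-5\sqrt\varepsilon)^2(1-2\varepsilon)\ge1-\delta.$$

Some instance attains at least this average.

In (b), Lemma 5 with $\theta=0$ gives $(1-5\sqrt\varepsilon)\sqrt n\le\|s\|\le(1+5\sqrt\varepsilon)\sqrt n$ for every instance. With (12), it also gives $\|X-s\|\ge(1-5\sqrt\varepsilon)\sqrt n$ on average over the instances. Some instance therefore has $\mathrm{RSE}\ge1-20\sqrt\varepsilon\ge1-\delta$.

For any $s'$, the posterior mean does at least as well as the constant $\sqrt n\,b$, whose RSE is at most $68\varepsilon\le\delta$. Finally, $\mathbb E|s|^2\ge\varepsilon^4\sigma^2d/200$, and we may decrease $c$ accordingly. ∎

A single thin block already defeats the scheme of Section III.

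**Corollary 8.** *For every $\delta\in(0,1)$ there are $\kappa$ and $\Gamma$ such that, for all large $d$, some $f\in\mathcal F(\kappa,\Gamma)$ makes the output of (4) at $z=0$ satisfy*

$$W_2^2(\mathrm{law}(X_0),\pi_0)\ge(1-\delta)\sigma^2d.$$

*Proof.* Take $\varepsilon$ and $\Gamma$ as above, $\sigma=q=1$, $\kappa=R^2$ and $f=\Psi_b$. The background mode has $w=0\notin\mathcal A$, so it equals $s_\star$ for every $b$. By (7), we can choose $b$ with $|s_\star-\sqrt n\,b|^2\ge(1-4\varepsilon)n$.

The displacement $\Delta=D_t(s_\star+tp+N_t)-s_\star$ solves

$$\Delta+t\big(\nabla f(s_\star+\Delta)-\nabla f(s_\star)\big)=N_t.$$

With $C_t=\mathrm{diag}(I_k,(1+tR)I)$, Lemma 4(iii) gives $\Delta^\top C_t\Delta\le\langle N_t,\Delta\rangle$. By Cauchy–Schwarz, $|\Delta|^2\le N_t^\top C_t^{-1}N_t$. Theorem 1 now yields

$$\|X_0-s_\star\|\le\int_0^1\Big(\sqrt k+\sqrt{\frac d{1+tR}}\Big)\frac{dt}{\sqrt t}\le2\sqrt k+4R^{-1/4}\sqrt d\le3\sqrt{\varepsilon d}.$$

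Together with Lemma 5, this gives $W_2\ge(1-8\sqrt\varepsilon)\sqrt d$. ∎

## V. A Matching Algorithm and Discussion

### A. Logarithmically Many Calls Suffice

The construction suggests perturbing all scales at once. Take $\sigma=1$, and write

$$F(s)=f(s)+|s-z|^2/2,\qquad H=\nabla^2f(s_\star),\qquad p=z-s_\star.$$

For $0\le j\le J=\lceil\log_2\kappa\rceil$, put $t_j=2^{-j}$ and $L_j=(I+t_jH)^{-1}$. One call at $(t_j,\,s_\star+t_jp,\,u)$ returns $L_ju$.

**Algorithm 1 (Gibbs update from MAP calls).** The parameters are a step size $\beta$ and an iteration count $N$.

1. Set $X\leftarrow s_\star=D_1(z)$.
2. Repeat $N$ times, with fresh standard Gaussian vectors $g_j$:
$$X\leftarrow X+\sum_{j=0}^JL_j\Big(\sqrt{2\beta t_j}\,g_j-\beta t_jL_j\nabla F(X)\Big).$$
3. Return $X$.

Each iteration uses $2J+3$ calls.

**Theorem 9.** *Let $\delta\in(0,1)$. For all $d$, $z$ and $f\in\mathcal F(\kappa,\Gamma)$, either loss in Problem 1 can be made at most $\delta$ with*

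$$O\big(\Gamma^5\delta^{-2}\log(2\Gamma/\delta)\,\log\kappa\big)$$

*calls, where the implied constant is absolute.*

*Proof.* Put $P=\sum_jt_jL_j^2$. We first show that

$$\tfrac19(I+H)^{-1}\preceq P\preceq2(I+H)^{-1}.\tag{13}$$

Let $\lambda\in[0,\kappa]$ be an eigenvalue of $H$. Some $j$ has $1\le t_j(1+\lambda)\le2$, and its term is at least $1/(9(1+\lambda))$. In the other direction,

$$\sum_j\frac{t_j}{(1+t_j\lambda)^2}\le2\int_0^1\frac{dt}{(1+t\lambda)^2}=\frac2{1+\lambda}.$$

In the coordinates $P^{-1/2}s$, Algorithm 1 is the unadjusted Langevin algorithm. By (13) and Assumption 2, its potential has Hessian between $\alpha I$ and $\ell I$, where $\alpha=1/(9\Gamma)$ and $\ell=2\Gamma$.

For $\beta\le2/(\alpha+\ell)$, [18, Thm. 1] bounds the $W_2$-error after $N$ steps by $(1-\alpha\beta)^N$ times the initial error, plus $1.65(\ell/\alpha)\sqrt{\beta d}$. The initial error is at most $\sqrt{d/\alpha}$, by (3) applied to this potential. Choose

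$$\beta=\frac{\delta}{7200\,\Gamma^4},\qquad N=\Big\lceil\frac{\log(72\Gamma/\delta)}{2\alpha\beta}\Big\rceil.$$

Each of the two terms is then at most $\sqrt{\delta d/8}$. Since $P\preceq2I$, the error in the original coordinates is at most $\sqrt{\delta d}$.

For the mean, use accuracy $\delta/2$ and average $\lceil8/\delta\rceil$ independent outputs. The squared bias is at most $\delta d/2$. Each output has total variance at most $4d$ by (3), so the average has total variance at most $\delta d/2$. ∎

### B. Scope of the Results

Fix $\delta\in(0,1/2)$ and $\Gamma\ge\Gamma(\delta)$, and let $d\ge\log^2\kappa$. By Theorems 3 and 9, both minimax losses fall from at least $1-\delta$ to at most $\delta$ between two constant multiples of $\log\kappa$ calls. By (3), the constant $1$ in the lower bound cannot be increased.

The accuracy studied here is a fixed mean-square error per coordinate, and Theorem 9 makes no claim in total variation. It also concerns one Gibbs update, not the number of DiG sweeps. We have not determined the complexity when $d\ll\log^2\kappa$. For log-concave priors with no bound on $\Gamma$, the lower bound still applies, but we have no matching algorithm.

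## VI. Conclusion

Substituting the MAP denoiser into the reverse diffusion is exact for Gaussian priors, but for other log-concave priors its error can be nearly $\sigma^2d$. For priors with stable Hessians, a large fixed $\Gamma$ and $d\ge\log^2\kappa$, reducing this worst-case error by a constant fraction takes $\Omega(\log\kappa)$ calls. With gradients and Jacobian–vector products, that many calls suffice.

## Appendix A: Proof of Lemma 4

(i) Since $h(\xi)\ge-\langle b,\xi\rangle$ and $\sqrt{\rho^2+\varepsilon^2}\le\rho+\varepsilon$,

$$V_b-B\le A_1-\varepsilon-\varepsilon A_2/2.$$

This is negative if $A_1<\varepsilon$. It is also negative if $A_2>4/\varepsilon^2$, because then $A_1\le\sqrt{A_2}<\varepsilon A_2/2$.

(ii) Indices with $\rho_j<\varepsilon/2$ contribute at most $\varepsilon/2$ to $A_1$. Those with $\rho_j>16/\varepsilon^3$ contribute at most $A_2\varepsilon^3/16\le\varepsilon/4$. The others contribute at least $\varepsilon/4$ in total and at most $16/(q\varepsilon^3)$ each.

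(iii) Use the coordinates $(x,\omega)$ with $\omega_j=w_j/a_j$, so that $nA_2=|\omega|^2$. With $\psi'$ and $\psi''$ evaluated at $V_b-B$,

$$\nabla^2\Psi_b=\varepsilon\,\mathrm{diag}(0,I)+n(1-\psi')\nabla^2B+n\psi'\nabla^2V_b+n\psi''\,(\nabla V_b-\nabla B)^{\otimes2}.$$

Every term is positive semidefinite, which gives the lower bound.

Both $n\nabla^2B$ and $n\nabla^2V_b$ are at most $I/\varepsilon$. The last term vanishes outside $\mathcal A$. On $\mathcal A$ we have $n|\nabla V_b|^2\le2$ and $n|\nabla B|^2\le1+\varepsilon^2A_2\le5$. The Hessian therefore has norm at most

$$\varepsilon+\frac1\varepsilon+\frac{2(\sqrt2+\sqrt5)^2}{\varepsilon}\le\frac{30}\varepsilon.$$

Returning to the coordinates $(x,w)$ completes the proof. ∎

## Appendix B: Proof of Lemma 5

Passing to polar coordinates in each block shows that $(\xi,\rho)\in\mathbb R^k\times(0,\infty)^q$ has density proportional to $e^{-n\Phi}$, where

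$$\Phi=\frac{|\xi|^2}2+\frac{\Psi_b}n+\frac\theta{2q}\sum_ja_j^2\rho_j^2-\frac1q\sum_j\log\rho_j.$$

This function is convex, since fixing the direction of each $w_j$ restricts $\Psi_b$ to a linear subspace.

The inequality $\psi(r)\ge r-\varepsilon$ gives

$$\Psi_b/n\ge\varepsilon A_2/2+A_1-\langle b,\xi\rangle-3\varepsilon.$$

Using $\rho-\log\rho\ge1$, we get

$$\Phi\ge\tfrac12|\xi-b|^2+\tfrac\varepsilon2A_2+\tfrac12-3\varepsilon.$$

At $\xi=b$ and $\rho_1=\dots=\rho_q=1$, we have $h(b)\le2\varepsilon$ and $V_b<0$. There $\Psi_b/n\le\varepsilon/2+\max\{B,V_b\}\le3\varepsilon$, so $\Phi\le\frac12+\frac72\varepsilon$.

By (2) and (6), $\mathbb E\Phi\le\inf\Phi+2\varepsilon$. Combining these bounds gives

$$\mathbb E|\xi-b|^2+\varepsilon\,\mathbb EA_2\le17\varepsilon.$$

Both claims follow, because $|w|^2\le\varepsilon nA_2$. ∎

## Appendix C: Proof of Lemma 6

Condition on $g_0$, $\Xi$ and the algorithm's seed. Let $E_i$ be the span of $Ug_0$ and of the inputs and outputs of the first $i$ operations. Include in the history these vectors, their preimages under $U$, and the Gaussian vectors constructed so far.

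Given this history, $U$ is Haar distributed subject to its known restriction to $U^\top E_i$. This holds initially. By invariance of Haar measure, it is preserved when we reveal the image or preimage of a vector determined by the history. It is also preserved when we reveal independent auxiliary randomness.

Let $w$ be the next input, and let $w_\perp$ be its component orthogonal to $E_i$. If $w_\perp=0$, draw $g_{i+1}$ independently. Otherwise, $U^\top w_\perp/|w_\perp|$ is conditionally uniform on the unit sphere of $(U^\top E_i)^\perp$. Multiply it by an independent chi variable whose number of degrees of freedom is the dimension of that space. Add an independent standard Gaussian vector in $U^\top E_i$, and call the result $g_{i+1}$.

In both cases $g_{i+1}$ is standard Gaussian and independent of the earlier history, and

$$U^\top w\in U^\top E_i+\mathbb R\,g_{i+1}.$$

The preimage of the output is $SU^\top w$ or $(I+tS)^{-1}U^\top w$, and we then reveal its image.

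Let $Q$ be the product of the factors $1+t\lambda$ used so far. By induction, every vector of $U^\top E_i$ has the form (9) with this denominator and with all degrees at most $i$. Indeed, a new Gaussian vector enters with numerator $Q$, and each operation raises the degrees by at most one. ∎

## Appendix D: Proof of Lemma 7

The claim is trivial if all $P_l$ vanish. Otherwise $\sum_lP_l^2$ is nonnegative on $\mathbb R$, so its real roots have even multiplicity. Pairing roots, we can write, for $\lambda>0$,

$$r(\lambda)=C\lambda\prod_i|\lambda-z_i|^{2e_i},\qquad C>0,\quad e_i\in\{-1,1\},$$

with at most $2m$ complex numbers $z_i$. Define

$$\tilde r(\lambda)=C\lambda\prod_i\max\{\lambda,|z_i|\}^{2e_i},\qquad\gamma_{ij}=\frac{\min\{\lambda_j,|z_i|\}}{\max\{\lambda_j,|z_i|\}}.$$

The $\lambda_j$ form a geometric sequence with ratio $R\ge2$, so $\sum_j\gamma_{ij}\le4$ for each $i$. Hence at most $32m$ indices $j$ have $\sum_i\gamma_{ij}>1/4$. Discard them.

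For a remaining index, $|\lambda_j-z_i|/\max\{\lambda_j,|z_i|\}$ lies between $1-\gamma_{ij}$ and $(1-\gamma_{ij})^{-1}$. Also $\prod_i(1-\gamma_{ij})\ge3/4$. Therefore

$$\tfrac12\le r(\lambda_j)/\tilde r(\lambda_j)\le2.$$

In particular, $r(\lambda_j)\in[\alpha,M\alpha]$ forces $\tilde r(\lambda_j)\in[\alpha/2,2M\alpha]$.

The points $|z_i|$ divide $(0,\infty)$ into at most $2m+1$ intervals. On each, $\tilde r$ is a monomial with an odd, hence nonzero, integer exponent. Its values at two distinct grid points of one interval thus differ by a factor of at least $R>4M$. Each interval contributes at most one remaining index, so the total is at most $32m+2m+1$. ∎
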